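# On the cross commutative property of linear transformations in symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Gowda, Sznajder and Tao, a linear transformation on a Euclidean Jordan algebra has the globally uniquely solvable (GUS) property if and only if it has the P-property and the cross commutative property. Miao and Chen gave matrix conditions for the first property on a second-order cone. In this paper, we ask which transformations have the second. We answer the question for nondegenerate transformations and for self-adjoint transformations on every Euclidean Jordan algebra, and for all matrices on a single second-order cone. On a simple algebra, the GUS property turns out to be equivalent to cross commutativity together with nondegeneracy and a positive determinant. On every nonassociative Euclidean Jordan algebra, cross commutativity alone is equivalent to the GUS property outside a set of measure zero. An application to absolute value equations associated with a second-order cone is included.

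*MSC:* 90C33, 17C20, 15A04

*Keywords:* Symmetric cone linear complementarity problem; Cross commutative property; Globally uniquely solvable property; Absolute value equations

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. For a linear transformation $M:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the symmetric cone linear complementarity problem asks for $x\in\mathbb V$ such that

$$x\in\mathcal K,\qquad y:=Mx+q\in\mathcal K,\qquad \langle x,y\rangle=0. \tag{1}$$

We write $\mathrm{SOL}(M,q)$ for its solution set and call $y$ the slack of $x$. Problem (1) covers the classical linear complementarity problem, the second-order cone problem (SOCLCP) and the semidefinite problem.

The classical problem is uniquely solvable for every $q$ exactly when $M$ is a P-matrix [4]. Gowda and Song [6], for the semidefinite cone, and Gowda, Sznajder and Tao [10], in general, proved that

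$$\text{GUS property}=\text{P-property}+\text{cross commutative property}. \tag{2}$$

The last property requires each solution of (1) to operator commute with the slack of every other solution. Yang and Yuan [14] characterized the left side of (2) on a single second-order cone. Miao and Chen [11] treated the P-property on that cone by a nonsingularity test along Jordan frames. Their criterion for the GUS property [11, Theorem 3.4] joins this test to the requirement that any two solutions and their slacks share a Jordan frame. That requirement still refers to all $q$ and all pairs of solutions. Cross commutativity also appears as a hypothesis in results on convexity of solution sets [3,13]. It holds for monotone transformations, but we know of no general description of the transformations that have it.

We study this remaining term of (2). On the nonnegative orthant it holds for every $M$, so one might expect it to be a mild condition. We show that it is very restrictive on all other symmetric cones. Let $\mathcal C(M)$ be the largest $M$-invariant ideal on which $x$ and $Mx$ always operator commute, and let $N$ be the compression of $M$ to the complementary ideal. The action of $M$ on $\mathcal C(M)$ has an explicit form. Our results are the following.

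(a) If $M$ is cross commutative, then $N$ has the $P_0$-property (Theorem 3.2).

(b) A nondegenerate $M$ is cross commutative if and only if $N$ has the GUS property and certain scalars attached to $\mathcal C(M)$ are positive (Theorem 3.3).

(c) On a simple algebra, the P-property in (2) can be replaced by nondegeneracy and $\det M>0$. The only nondegenerate cross commutative transformations without the GUS property have the form $x\mapsto\alpha x+\varphi(x)e$ (Theorem 3.4).

(d) Without assuming nondegeneracy, we characterize cross commutativity for self-adjoint $M$ (Theorem 3.5) and for every $M$ on a single second-order cone (Theorem 4.1).

For degenerate, non-self-adjoint transformations on other algebras, we obtain necessary conditions but no full classification.

Throughout, $I$ is the identity, $g^T$ is the adjoint of $g$, and int and bd denote interior and boundary. "Commute" always means "operator commute". Section 2 collects background material. Section 3 treats general algebras, Section 4 the second-order cone, and Section 5 absolute value equations.

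## 2. Preliminaries

Put $L_xy=x\circ y$, $Q_x=2L_x^2-L_{x^2}$ and $[x,y]=L_xL_y-L_yL_x$. Thus $x$ and $y$ commute when $[x,y]=0$, and the bracket is bilinear and antisymmetric. For a spectral decomposition $x=\sum\lambda_ic_i$, we set $x^\pm=\sum\max\{\pm\lambda_i,0\}c_i$ and $|x|=x^++x^-$. The *support* of $x$ is the idempotent $\sum_{\lambda_i\ne0}c_i$.

The algebra is an orthogonal sum $\mathbb V=\mathbb A_1\oplus\cdots\oplus\mathbb A_m$ of simple ideals, and every ideal is a sum of some of them. We write $r_j$ for the rank of $\mathbb A_j$, $x^{(j)}$ for the component of $x$ in $\mathbb A_j$, and $M_{ji}:\mathbb A_i\to\mathbb A_j$ for the blocks of $M$. We use the following standard facts; see [5, Chapters II–IV and VI] and [10].

**(E1)** Two elements commute if and only if they share a Jordan frame. For $x,y\in\mathcal K$, we have $\langle x,y\rangle=0$ if and only if $x\circ y=0$. In that case $x$ and $y$ commute, $x=(x-y)^+$ and $y=(x-y)^-$.

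**(E2)** If $x=\sum\lambda_ic_i$, then $L_x$ acts on the Peirce space $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/2$. If $i\ne j$ and $\mathbb V_{ij}\neq\{0\}$, there is $f\in\mathbb V_{ij}$ with $f^2=c_i+c_j$. Then $\mathrm{span}\{c_i,c_j,f\}$ is isomorphic to the algebra of real symmetric $2\times2$ matrices. In a simple algebra every $\mathbb V_{ij}$ is nonzero.

**(E3)** For an idempotent $c$, let $\mathbb V(c,\lambda)$ be the eigenspace of $L_c$ for $\lambda=1,\frac12,0$. The space $\mathbb V(c):=\mathbb V(c,1)$ is a subalgebra with unit $c$, and its cone $\mathcal K(c)$ is a face of $\mathcal K$. The map $Q_c$ is the orthogonal projection onto $\mathbb V(c)$. It sends $\operatorname{int}\mathcal K$ onto $\operatorname{int}\mathcal K(c)$, the interior being taken in $\mathbb V(c)$. If $u$ has support $c$, then $Q_u$ and $Q_c$ have the same range and kernel.

**(E4)** One has $Q_{Q_ab}=Q_aQ_bQ_a$ and $Q_{a^2}=Q_a^2$. The identity component $G=G_1\times\cdots\times G_m$ of the automorphism group of $\mathcal K$ is closed under adjoints and contains $Q_a$ for $a\in\operatorname{int}\mathcal K$. Moreover, $Q_{gx}=gQ_xg^T$ for $g\in G$. The only $G_j$-invariant subspaces of $\mathbb A_j$ are $\{0\}$ and $\mathbb A_j$. A connected subgroup of $G_j$, consisting of algebra automorphisms, acts transitively on the ordered Jordan frames of $\mathbb A_j$. In particular, the idempotents of a given rank in $\mathbb A_j$ form a connected set.

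**(E5)** For $z\in\mathbb V(c,\frac12)$, the Frobenius transformation $\tau(z)=\exp(L_z+2[z,c])$ belongs to $G$. If $x=x_1+x_{1/2}+x_0$ is the Peirce decomposition relative to $c$, the first two components of $\tau(z)x$ are $x_1$ and $x_{1/2}+2z\circ x_1$. Hence $Q_c\tau(z)=Q_c$, and $\tau(z)^T$ fixes $\mathbb V(c)$ pointwise.

**(E6)** For $x,y\in\operatorname{int}\mathcal K$, the point $a=Q_{x^{-1/2}}(Q_{x^{1/2}}y)^{1/2}\in\operatorname{int}\mathcal K$ satisfies $Q_ax=y$ and $Q_ay^{-1}=x^{-1}$. This is the scaling point of Nesterov and Todd [12].

The next two lemmas are not new in substance. The first is a Jordan version of Brešar's description of commuting maps [1]; see also [2]. The second is the weak univalence argument of Gowda and Sznajder [8]. We include short proofs.

**Lemma 2.1.** *Let $\mathbb V$ be simple. An element commuting with all of $\mathbb V$ is a multiple of $e$. If $T$ is linear and $[x,Tx]=0$ for all $x$, then $Tx=\alpha x+\varphi(x)e$ for a scalar $\alpha$ and a linear functional $\varphi$.*

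**Proof.** We may assume that the rank is at least two. Let $f$ be as in (E2), and replace $c_i,c_j$ in a frame by $(c_i+c_j\pm f)/2$. An element $\sum\gamma_lc_l$ lies in the span of the new frame only if $\gamma_i=\gamma_j$. Also, if $x$ has distinct eigenvalues, every element commuting with $x$ lies in the span of the frame of $x$. These two observations give the first assertion.

They also show that $T$ preserves the span of every frame, and then that $Tc=\alpha(c)c+\beta(c)e$ for each primitive idempotent $c$. Polarization gives, for primitive $c$ and $d$,

$$0=[c,Td]+[d,Tc]=(\alpha(d)-\alpha(c))[c,d].$$

Distinct commuting primitive idempotents are orthogonal. Hence $\alpha(\cdot)$ is locally constant, and it is constant by (E4). Since primitive idempotents span $\mathbb V$, the range of $T-\alpha I$ lies in $\mathbb Re$. □

**Lemma 2.2.** *Suppose that $M+Q_a$ is nonsingular for every $a\in\operatorname{int}\mathcal K$. Then any nonempty, compact, relatively open subset of $\mathrm{SOL}(M,q)$ equals $\mathrm{SOL}(M,q)$.*

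**Proof.** Let $F(z)=Mz^+-z^-$. The map $z\mapsto z^+$ is a homeomorphism of $Z=F^{-1}(-q)$ onto $\mathrm{SOL}(M,q)$. For $\mu>0$, put

$$x=\tfrac12\big(z+(z^2+4\mu e)^{1/2}\big),\qquad F_\mu(z)=Mx-\mu x^{-1}.$$

Then $z=x-\mu x^{-1}$, and $F_\mu\to F$ uniformly as $\mu\to0$. For $x,\bar x\in\operatorname{int}\mathcal K$, fact (E6) gives $a$ with $\bar x^{-1}-x^{-1}=Q_a(x-\bar x)$. Thus $F_\mu(z)-F_\mu(\bar z)=(M+Q_{\sqrt\mu a})(x-\bar x)$, and $F_\mu$ is injective.

Let $C\subset Z$ be nonempty, compact and relatively open, and suppose $\bar z\in Z\setminus C$. Choose a bounded open set $D\supset C$ with $\overline D\cap Z=C$. There is an open ball $B$ centered at $-q$ which, for all small $\mu$, misses $F_\mu(\operatorname{bd}D)$ and contains $F_\mu(C\cup\{\bar z\})$. By invariance of domain, $B\cap F_\mu(D)$ is open in $B$. It is also closed in $B$ and nonempty. Hence $F_\mu(\bar z)\in F_\mu(D)$, contrary to injectivity. □

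## 3. The conditions for $M$ having the cross commutative property

We first fix the properties under discussion. Items (a)–(c) are from [10], and (d) is the notion of Gowda and Song [7].

**Definition 3.1.** A linear transformation $M:\mathbb V\to\mathbb V$

(a) has the *P-property* if $[x,Mx]=0$ and $x\circ Mx\in-\mathcal K$ imply $x=0$, and has the *$P_0$-property* if $M+\varepsilon I$ has the P-property for all $\varepsilon>0$;

(b) has the *GUS property* if $\mathrm{SOL}(M,q)$ is a singleton for every $q$;

(c) is *cross commutative* if $[x,\bar y]=[\bar x,y]=0$ for every $q$ and all $x,\bar x\in\mathrm{SOL}(M,q)$ with slacks $y,\bar y$;

(d) is *nondegenerate* if $[x,Mx]=0$ and $x\circ Mx=0$ imply $x=0$.

On the orthant, (d) says that all principal minors are nonzero, with no condition on their signs. Besides (2), which is [10, Theorem 14], we use the fact that the P-property implies $\det M>0$ [10, Theorem 11].

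**Definition 3.2.** An ideal $\mathcal C$ is a *commuting ideal* of $M$ if $M\mathcal C\subset\mathcal C$ and $[x,Mx]=0$ for all $x\in\mathcal C$. A vector $u\neq0$ is *reversed* by $M$ if $Q_u(M+Q_a)u=0$ for some $a\in\operatorname{int}\mathcal K$.

On the orthant, $u$ is reversed exactly when $u_i(Mu)_i<0$ for all $i$ with $u_i\ne0$.

Commuting ideals are easy to describe. Let $\mathcal C=\bigoplus_{j\in S}\mathbb A_j$ be one. For $x\in\mathbb A_j$ and $h\in\mathbb A_i$ with distinct $i,j\in S$, the identities $[x,Mx]=0$ and $[x+h,M(x+h)]=0$ give $[x,M_{jj}x]=[x,M_{ji}h]=0$. By Lemma 2.1, there are scalars $\alpha_j$ and linear functionals $\varphi_j$ with

$$(Mx)^{(j)}=\alpha_jx^{(j)}+\varphi_j(x)e^{(j)}\qquad(x\in\mathcal C,\ j\in S). \tag{3}$$

Conversely, an invariant ideal satisfying (3) is commuting. Reading these conditions block by block, we see that a sum of commuting ideals is commuting. Hence there is a largest one, denoted by $\mathcal C(M)$.

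The scalar $\alpha_j$ is unique when $r_j\ge2$. We call the $\alpha_j$ with $\mathbb A_j\subset\mathcal C(M)$ and $r_j\ge2$ the *coefficients* of $M$. Relative to $\mathbb V=\mathcal C(M)\oplus\mathcal C(M)^\perp$, write

$$M=\begin{bmatrix}M_{\mathcal C}&*\\0&N\end{bmatrix}. \tag{4}$$

Statements about $N$ refer to the algebra $\mathcal C(M)^\perp$, and are vacuous if it is zero.

Two observations on reversed vectors will be used repeatedly. If $u\ne0$ has support $c$, then $Q_cQ_au=Q_{Q_ca}u$. Therefore

$$u\text{ is reversed by }M\iff Q_cMu=-Q_au\ \text{ for some }a\in\operatorname{int}\mathcal K(c). \tag{5}$$

For the scaled transformations $g^TMg$ with $g\in G$, studied in [9], we have $Q_{gu}(M+Q_a)gu=gQ_u(g^TMg+Q_{g^Ta})u$. Therefore

$$gu\text{ is reversed by }M\iff u\text{ is reversed by }g^TMg. \tag{6}$$

**Lemma 3.1.** *Let $M$ be cross commutative, and let $u$ be a reversed vector with support $c$. Then:*

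(a) *$u$ commutes with $Mu$, and $Q_cMu$ is invertible in $\mathbb V(c)$;*

(b) *the set $\{-Q_au: a\in\operatorname{int}\mathcal K(c)\}$ is a neighborhood of $Q_cMu$ in $\mathbb V(c)$.*

**Proof.** Let $v=Mu=v_1+v_{1/2}+v_0$ relative to $c$. By (5), $v_1=-Q_b^2u$ for some $b\in\operatorname{int}\mathcal K(c)$. The restriction $R$ of $Q_b$ to $\mathbb V(c)$ is a self-adjoint automorphism of $\mathcal K(c)$. Put $w=Ru$, so that $v_1=-Rw$. Both $w$ and $v_1$ are invertible in $\mathbb V(c)$. By (E2), $L_{v_1}$ is invertible on $\mathbb V(c,\frac12)$. Choose $z$ in that space with $2z\circ v_1=v_{1/2}$. Then $s:=v-\tau(z)v_1\in\mathbb V(c,0)$.

Consider any $X,\bar X,Y,\bar Y\in\mathcal K(c)$ satisfying

$$X-\bar X=\bar Y-Y=w,\qquad\langle X,Y\rangle=\langle\bar X,\bar Y\rangle=0,\qquad Y+\bar Y\in\operatorname{int}\mathcal K(c). \tag{7}$$

One choice is $X=\bar Y=w^+$ and $\bar X=Y=w^-$. Define four elements of $\mathcal K$ by

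$$x=R^{-1}X,\quad\bar x=R^{-1}\bar X,\quad y=\tau(z)RY+s^+,\quad\bar y=\tau(z)R\bar Y+s^-.$$

Since $Q_cy=RY$ and $Q_c\bar y=R\bar Y$, we have $\langle x,y\rangle=\langle\bar x,\bar y\rangle=0$. Also $x-\bar x=u$ and $y-\bar y=Mu$. Thus $x$ and $\bar x$ solve (1) for $q=y-Mx$. Cross commutativity gives $[u,Mu]=[x-\bar x,y-\bar y]=0$, which proves (a).

Next, we show that (7) determines $X$. Take a common frame of $x$ and $\bar y$, and let $d$ be a member at which $x$ has a positive eigenvalue. Then $d\in\mathcal K(c)$ and $\langle d,y\rangle=0$, so

$$\langle d,\bar y\rangle=\langle d,R(Y+\bar Y)\rangle>0.$$

Hence $\bar y$ also has a positive eigenvalue at $d$, and $\langle\bar x,\bar y\rangle=0$ forces $\langle\bar x,d\rangle=0$. It follows that $\langle x,\bar x\rangle=0$. By (E1), $x=u^+$, and so $X=Ru^+$.

Suppose that $L_w$ is singular on $\mathbb V(c)$. By (E2), a frame of $w$ contains $c_1,c_2$ with eigenvalues $\omega>0$ and $-\omega$, and there is $f\in\mathbb V_{12}$ with $f^2=c_1+c_2$. Set

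$$\delta_t=t^2(c_1+c_2)+t\sqrt{1+t^2}\,f.$$

In the $2\times2$ matrix model, $c_1+\delta_t=\xi_t\xi_t^T$ and $c_2+\delta_t=\eta_t\eta_t^T$, where $\xi_t=(\sqrt{1+t^2},t)^T$ and $\eta_t=(t,\sqrt{1+t^2})^T$. Since $\xi_t^T\eta_{-t}=0$, the elements

$$X=w^++\omega\delta_t,\quad\bar X=w^-+\omega\delta_t,\quad Y=w^-+\omega\delta_{-t},\quad\bar Y=w^++\omega\delta_{-t}$$

satisfy (7) for all small $t$. This contradicts the uniqueness of $X$.

Thus $L_w$ is invertible on $\mathbb V(c)$. The map $h\mapsto-Q_{Rh}u=-RQ_hw$ has value $v_1$ and derivative $-2RL_w$ at $h=c$. The inverse function theorem yields (b). □

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, the following hold.*

(a) *The vector $gu$ is reversed for every $g\in G$ near $I$.*

(b) *If $Mu\notin\mathbb V(c)$, there are reversed vectors $\tilde u$ arbitrarily close to $u$ with $\operatorname{rank}Q_{\tilde u}>\operatorname{rank}Q_u$.*

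**Proof.** (a) For $g$ near $I$, the vector $Q_cg^TMgu$ is near $Q_cMu$. Apply Lemma 3.1(b), (5) and (6).

(b) In a common frame of $u$ and $Mu$, write $c=c_1+\cdots+c_k$ and $Mu=\sum\mu_ic_i$. Then $\mu_1,\dots,\mu_k\ne0$, and $\mu_l\ne0$ for some $l>k$. Put $v_1=Q_cMu$ and $H=\bigoplus_{i\le k}\mathbb V_{il}$, so that

$$\mathbb V(c+c_l)=\mathbb V(c)\oplus H\oplus\mathbb Rc_l.$$

Let $u_\varepsilon=u-\varepsilon\mu_lc_l$. For $z\in H$, let $\Phi(z,\varepsilon)$ be the $H$-component of $\tau(z)M\tau(z)^Tu_\varepsilon$, where $\tau$ is taken relative to $c$. By (E5), $\Phi(z,0)=2z\circ v_1$. This linear map acts on $\mathbb V_{il}$ as $\mu_i$, so it is invertible. The implicit function theorem gives $z_\varepsilon\to0$ with $\Phi(z_\varepsilon,\varepsilon)=0$. (If $H=\{0\}$, take $z_\varepsilon=0$.) With $g_\varepsilon=\tau(z_\varepsilon)^T$, we obtain

$$Q_{c+c_l}\,g_\varepsilon^TMg_\varepsilon u_\varepsilon=v_\varepsilon+\nu_\varepsilon c_l,\qquad \mathbb V(c)\ni v_\varepsilon\to v_1,\quad\nu_\varepsilon\to\mu_l.$$

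For small $\varepsilon>0$, Lemma 3.1(b) gives $a_\varepsilon\in\operatorname{int}\mathcal K(c)$ with $v_\varepsilon=-Q_{a_\varepsilon}u$. Put $t=(\nu_\varepsilon/(\varepsilon\mu_l))^{1/2}>0$. Then

$$v_\varepsilon+\nu_\varepsilon c_l=-Q_{a_\varepsilon+tc_l}u_\varepsilon.$$

The support of $u_\varepsilon$ is $c+c_l$. By (5) and (6), $\tilde u=g_\varepsilon u_\varepsilon$ has the required properties. □

We now come to the key result. A single reversed vector forces the form (3) on every simple ideal in which it has a nonzero component.

**Theorem 3.1.** *If $M$ is cross commutative, then every vector reversed by $M$ lies in $\mathcal C(M)$.*

**Proof.** Let $u_0$ be reversed. Among the reversed vectors $u$ such that $u^{(j)}\ne0$ whenever $u_0^{(j)}\ne0$, choose one for which $\operatorname{rank}Q_u$ is largest. Let $c$ be its support and $S=\{j:u^{(j)}\neq0\}$. It suffices to show that $\mathcal C=\bigoplus_{j\in S}\mathbb A_j$ is a commuting ideal.

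By Lemma 3.2(a), $gu$ is another maximizer for every $g\in G$ near $I$. The range of $Q_{gu}$ is $g\mathbb V(c)$. Hence Lemmas 3.1(a) and 3.2(b) give

$$[gu,Mgu]=0,\qquad(I-Q_c)g^{-1}Mgu=0.$$

Both expressions are real analytic on the connected Lie group $G$, so they vanish on all of $G$. Replace $g$ by $gQ_{a+e-c}$ with $a\in\operatorname{int}\mathcal K(c)$. The second factor preserves $\mathbb V(c)$ and sends $u$ to $Q_au$. By Lemma 3.1(b), the vectors $Q_au$ cover a nonempty open subset of $\mathbb V(c)$. Consequently, for every $g\in G$,

$$M(g\mathbb V(c))\subset g\mathbb V(c)\quad\text{and}\quad[x,Mx]=0\ \text{ for all }x\in g\mathbb V(c). \tag{8}$$

Write $\mathbb V(c)=\bigoplus_{j\in S}F_j$, where $F_j=\mathbb V(c^{(j)})\ne\{0\}$. By (E4), the spaces $g_jF_j$ with $g_j\in G_j$ span $\mathbb A_j$. Thus $M\mathcal C\subset\mathcal C$. Fix $j\in S$, and let $i$ range over $S\setminus\{j\}$.

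**Case 1.** $F_j=\mathbb A_j$. Apply (8) to $x\in\mathbb A_j$, and then to $x+h$ with $h\in g_iF_i$. This gives $[x,M_{jj}x]=[x,M_{ji}h]=0$. By linearity, the last identity holds for all $h\in\mathbb A_i$.

**Case 2.** $F_j\ne\mathbb A_j$. The factors $g_i$ and $g_j$ can be chosen independently, so (8) gives

$$M_{ji}(g_iF_i)\subset\bigcap_{g_j\in G_j}g_jF_j.$$

The right side is a proper $G_j$-invariant subspace, hence zero. Thus $M_{ji}=0$.

Moreover, $M_{jj}$ preserves $\mathbb V(c')$ for every idempotent $c'\in\mathbb A_j$ of the same rank $k$ as $c^{(j)}$. Here $1\le k<r_j$. Complete a primitive idempotent $d\in\mathbb A_j$ to a frame of $\mathbb A_j$, and let $c'$ run through the sums of $k$ members that include $d$. The intersection of these spaces $\mathbb V(c')$ is $\mathbb Rd$. Hence every primitive $d$ is an eigenvector of $M_{jj}$. Its eigenvalue is continuous in $d$ and takes finitely many values, so it is constant by (E4). Therefore $M_{jj}$ is a multiple of the identity.

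In both cases, $x^{(j)}$ commutes with $(Mx)^{(j)}$ for all $x\in\mathcal C$. Hence $\mathcal C$ is a commuting ideal. □

**Remark 3.1.** A primitive idempotent $c$ is reversed exactly when $\langle Mc,c\rangle<0$. The inequality $\langle Mc,c\rangle\ge0$ is known under the GUS property [6,10]. By Theorem 3.1, for $c\notin\mathcal C(M)$ it already follows from cross commutativity.

**Theorem 3.2.** *Let $M$ be cross commutative, and let $N$ be as in (4). Then:*

(a) *the coefficients of $M$ are nonnegative;*

(b) *$N$ is cross commutative and has the $P_0$-property;*

(c) *$N+Q_a$ is nonsingular for every $a$ in the interior of the cone of $\mathcal C(M)^\perp$.*

**Proof.** (a) Suppose that a coefficient $\alpha_j$ is negative. With $c_1,c_2,f\in\mathbb A_j$ as in (E2), consider the primitive idempotents

$$d(\theta)=\tfrac12\big(c_1+c_2+\cos\theta\,(c_1-c_2)+\sin\theta\,f\big).$$

The function $\varphi_j(d(\theta))$ has the form $\beta+\gamma\cos(\theta-\theta_0)$. Put $x=d(\theta_0+\pi/4)$ and $\bar x=d(\theta_0-\pi/4)$. These are neither equal nor orthogonal, so they do not commute. Since $\varphi_j(x)=\varphi_j(\bar x)$, the vector $v=M(x-\bar x)$ satisfies $v^{(j)}=\alpha_j(x-\bar x)$. Define

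$$y^{(j)}=|\alpha_j|(e^{(j)}-x),\qquad\bar y^{(j)}=|\alpha_j|(e^{(j)}-\bar x),$$

and let $y^{(i)}=(v^{(i)})^+$ and $\bar y^{(i)}=(v^{(i)})^-$ for $i\ne j$. Then $x$ and $\bar x$ solve the same problem, with slacks $y$ and $\bar y$. But $[x,\bar y]\ne0$, a contradiction.

(b) Two solutions of a problem for $N$ are also solutions of a problem for $M$: add to $q$ a large multiple of the unit of $\mathcal C(M)$. Hence $N$ is cross commutative.

Suppose that $u\neq0$ violates the P-property of $N+\varepsilon I$. In a common frame, $u=\sum\lambda_ic_i$ and $Nu=\sum\mu_ic_i$, with $\lambda_i\mu_i\le-\varepsilon\lambda_i^2$. Then (5) holds with $a=\sum_{\lambda_i\ne0}(-\mu_i/\lambda_i)^{1/2}c_i$. So $u\in\mathcal C(M)^\perp$ is reversed by $M$, contrary to Theorem 3.1.

(c) A nonzero vector in the kernel of $N+Q_a$ would likewise be a reversed vector in $\mathcal C(M)^\perp$. □

**Theorem 3.3.** *Let $M$ be a nondegenerate transformation on a Euclidean Jordan algebra. The following are equivalent.*

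(a) *$M$ is cross commutative.*

(b) *For every $q$, any two solutions of (1) and their slacks share one Jordan frame.*

(c) *The coefficients of $M$ are positive, and $N$ has the GUS property.*

**Proof.** "(a)⇒(c)" If a coefficient $\alpha_j$ were zero, any nonzero $u\in\mathbb A_j$ with $\varphi_j(u)=0$ would violate nondegeneracy. So the coefficients are positive by Theorem 3.2(a). The transformation $N$ is nondegenerate, because elements of $\mathcal C(M)$ and $\mathcal C(M)^\perp$ commute and have product zero.

We show that each $x\in\mathrm{SOL}(N,q)$ is isolated; compare [7]. Let $\bar x$ be a solution near $x$, and let $y,\bar y$ be the slacks. Suppose $\langle x,\bar y\rangle>0$. Since $N$ is cross commutative, $x$ and $\bar y$ have a common frame, and both have positive eigenvalues at some member $d$. Then $\langle\bar x,d\rangle=0$. Hence $\|x-\bar x\|\ge\lambda\|d\|$, where $\lambda$ is the least positive eigenvalue of $x$. Norms of primitive idempotents are bounded away from zero, so this is impossible for $\bar x$ close to $x$.

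Thus $\langle x,\bar y\rangle=0$. The same argument, applied to $y-\bar y$, gives $\langle\bar x,y\rangle=0$. By (E1), $x-\bar x$ and $N(x-\bar x)$ commute and have product zero, so $\bar x=x$.

By Theorem 3.2(c) and Lemma 2.2, every problem for $N$ has at most one solution. If $u$ commutes with $Nu$ and $u\circ Nu\in-\mathcal K$, then $u^+$ and $u^-$ both solve the problem with $q=(Nu)^+-Nu^+$. Hence $u=0$. So $N$ has the P-property, and it has the GUS property by (2).

"(c)⇒(b)" Let $x,\bar x\in\mathrm{SOL}(M,q)$. By (4), their components in $\mathcal C(M)^\perp$ solve the same problem for $N$. These components therefore agree, and so do those of the slacks. For $\mathbb A_j\subset\mathcal C(M)$ with $r_j\ge2$, formula (3) gives

$$\big(y^{(j)}-\alpha_jx^{(j)}\big)-\big(\bar y^{(j)}-\alpha_j\bar x^{(j)}\big)\in\mathbb Re^{(j)}. \tag{9}$$

The two elements in parentheses thus share a frame. Their positive and negative parts are $y^{(j)},\alpha_jx^{(j)}$ and $\bar y^{(j)},\alpha_j\bar x^{(j)}$. Ideals of rank one impose no condition, and (b) follows.

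"(b)⇒(a)" This is immediate from (E1). □

Condition (b) is the one used in [11, Theorem 3.4]. Without nondegeneracy it can be stronger than (a), as $M=0$ shows. On a simple algebra, the classification takes a sharper form.

**Theorem 3.4.** *Let $\mathbb V$ be simple. A nondegenerate $M$ is cross commutative if and only if either $M$ has the GUS property or*

$$Mx=\alpha x+\varphi(x)e\quad\text{with}\quad\alpha>0>\alpha+\varphi(e). \tag{10}$$

*In the latter case, $\det M<0$ and (1) has at most two solutions. Consequently, for every linear transformation on $\mathbb V$,*

$$\text{GUS property}=\text{cross commutative}+\text{nondegenerate}+\text{positive determinant}.$$

**Proof.** The case of rank one is trivial, so let the rank be $r\ge2$.

"⇐" This follows from (2) and Theorem 3.3.

"⇒" If $\mathcal C(M)=\{0\}$, then $M=N$ has the GUS property. Otherwise $Mx=\alpha x+\varphi(x)e$ with $\alpha>0$. An idempotent $c$ with $\alpha+\varphi(c)=0$ would be nonzero and satisfy $Mc=\varphi(c)(e-c)$, contrary to nondegeneracy. By (E4), the sign of $\alpha+\varphi(c)$ therefore depends only on the rank $k$ of $c$. Averaging over the $k$-element subsets of a frame shows that it is the sign of $\alpha+k\varphi(e)/r$.

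By (E1), the solutions of (1) are the vectors $(q+te)^-/\alpha$, where $t$ is a zero of

$$h(t)=\alpha t-\varphi\big((q+te)^-\big).$$

The function $h$ is piecewise linear with slope $\alpha+\varphi(c_t)$, where $c_t$ is the support of $(q+te)^-$. As $t$ increases, the rank of $c_t$ decreases from $r$ to $0$. If $\alpha+\varphi(e)>0$, all slopes are positive and $M$ has the GUS property. Otherwise (10) holds. Then $h$ is first strictly decreasing and afterwards strictly increasing, so it has at most two zeros. In this case $\det M=\alpha^{\dim\mathbb V-1}(\alpha+\varphi(e))<0$.

The last assertion follows, since the GUS property implies the P-property, and hence nondegeneracy and $\det M>0$. □

The next result has no nondegeneracy assumption.

**Theorem 3.5.** *Let $\mathbb V$ be a Euclidean Jordan algebra.*

(a) *A self-adjoint $M$ is cross commutative if and only if its coefficients are nonnegative and $N$ is positive semidefinite.*

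(b) *If $\mathbb V$ is not associative, the cross commutative transformations without the GUS property form a set of Lebesgue measure zero.*

**Proof.** (a) Necessity follows from Theorem 3.2, since $N+\varepsilon I$ is nonsingular for all $\varepsilon>0$. Conversely, (4) is block diagonal, so problem (1) splits. Two solutions for $N$ satisfy

$$0\le\langle x-\bar x,y-\bar y\rangle=-\langle x,\bar y\rangle-\langle\bar x,y\rangle,$$

so they cross commute by (E1). Two solutions for $M_{\mathcal C}$ satisfy (9). If $\alpha_j>0$, we argue as before. If $\alpha_j=0$, then $y^{(j)}$ and $\bar y^{(j)}$ commute with the same elements, which suffices.

(b) The set is semialgebraic by the Tarski–Seidenberg theorem, so it is enough to show that it contains no ball. The transformations having a given nonzero ideal as a commuting ideal form a linear subspace. This subspace is proper: use invariance if the ideal is proper, and a noncommuting pair if the ideal is $\mathbb V$. An open ball in our set would thus contain some $M$ with $\mathcal C(M)=\{0\}$, together with $M-\varepsilon I$ for small $\varepsilon>0$. Since $\mathcal C(M-\varepsilon I)=\{0\}$, Theorem 3.2(b) shows that $M$ has the P-property. By (2), it has the GUS property, a contradiction. □

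In the examples and the remaining sections, $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$, with $n\ge3$, carries the product $x\circ y=(x^Ty,\ x_1y_2+y_1x_2)$. This algebra is simple, and its cone is $\mathcal K^n=\{x:\|x_2\|\le x_1\}$.

**Example 3.1.** The matrix $M=\operatorname{diag}(-2,1,\dots,1)$ has the form (10), and it is cross commutative by Theorem 3.5(a). Both $0$ and $e$ solve (1) for $q=2e$. If the last diagonal entry is changed to any other number, then $\mathcal C(M)=\{0\}$ and cross commutativity is lost.

**Example 3.2.** For the cone $\mathcal K^n\times\mathbb R_+$, let $M(x,t)=(x+th,-t)$ with $h\in\mathbb R^n$. This transformation is nondegenerate, and both diagonal blocks are cross commutative. If $h\in\mathbb Re$, then $\mathcal C(M)$ is the whole algebra. Otherwise $\mathcal C(M)=\mathbb R^n\times\{0\}$ and $N=-1$. By Theorem 3.3, $M$ is cross commutative exactly when $h\in\mathbb Re$.

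## 4. Matrix conditions for the cross commutative property in SOCLCP$(M,q)$

On a single second-order cone we can treat every matrix. For $n\le2$ all elements commute, so we keep the assumption $n\ge3$. Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $\Delta(x)=x^TJx$. Then

$$Q_a=2aa^T-\Delta(a)J.$$

Nonzero orthogonal vectors $x,y\in\mathcal K^n$ lie on the boundary, and $y$ is a positive multiple of $Jx$. For $0\ne c\in\operatorname{bd}\mathcal K^n$, the vectors commuting with $c$ form the plane $\operatorname{span}\{c,Jc\}$, and any two vectors in this plane commute. It follows that $M$ is nondegenerate exactly when $JM$ is nonsingular and has no eigenvector in $\operatorname{bd}\mathcal K^n$.

**Lemma 4.1.** (a) *If $p,\bar p\in\operatorname{bd}\mathcal K^n$, $p^TJ\bar p>0$ and $s,\bar s>0$, there is $a\in\operatorname{int}\mathcal K^n$ with $Q_ap=\bar sJ\bar p$ and $Q_a\bar p=sJp$.*

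(b) *If $\Delta(u)\Delta(v)>0$ and $u^Tv<-\sqrt{\Delta(u)\Delta(v)}$, there is $a\in\operatorname{int}\mathcal K^n$ with $v=-Q_au$.*

**Proof.** (a) Let $\kappa=p^TJ\bar p$ and $a=J(\xi p+\eta\bar p)$ with $\xi,\eta>0$. Then $\Delta(a)=2\xi\eta\kappa$, $Q_ap=2\eta^2\kappa J\bar p$ and $Q_a\bar p=2\xi^2\kappa Jp$. Choose $\xi$ and $\eta$ accordingly.

(b) Put $s=\sqrt{\Delta(v)/\Delta(u)}$ and $h=sJu-v$. Then $h^Tu=s\Delta(u)-u^Tv>0$ and $\Delta(h)=2s\,h^Tu$. One of the vectors $a=\pm h/\sqrt{2h^Tu}$ lies in $\operatorname{int}\mathcal K^n$. It satisfies $\Delta(a)=s$ and $Q_au=h-sJu=-v$. □

**Theorem 4.1.** *Let $n\ge3$. A matrix $M\in\mathbb R^{n\times n}$ is cross commutative on $\mathcal K^n$ if and only if either $M=\alpha I+ed^T$ with $\alpha\ge0$ and $d\in\mathbb R^n$, or both of the following conditions hold.*

(i) *$M+2aa^T-\Delta(a)J$ is nonsingular for every $a\in\operatorname{int}\mathcal K^n$.*

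(ii) *If $\operatorname{range}(M)\cap\mathcal K^n$ is a single ray $\mathbb R_+c$, and $U=\{u:Mu\in\mathbb Rc\}$, then either $u^TMu\ge0$ for all $u\in U$, or $U=\operatorname{span}\{c,Jc\}$.*

**Proof.** "⇒" If $\mathcal C(M)=\mathbb R^n$, the first alternative holds by (3) and Theorem 3.2(a). Otherwise $N=M$, and (i) is Theorem 3.2(c).

In the setting of (ii), suppose first that $c\in\operatorname{int}\mathcal K^n$. Then $\operatorname{range}(M)=\mathbb Rc$, so $M=cd^T$ has rank one. For this reason, *a single ray in (ii) is always understood to be a boundary ray*: condition (ii) imposes nothing when the range meets $\operatorname{int}\mathcal K^n$. This restriction is part of the statement of the theorem.

So let $c\in\operatorname{bd}\mathcal K^n$, and let $u\in U$ satisfy $u^TMu<0$. After changing the sign of $u$ if necessary, $Mu=-\beta c$ with $\beta>0$ and $c^Tu>0$. Since $\Delta(sJc+u)=2s\,c^Tu+\Delta(u)$, we have $sJc+u\in\mathcal K^n$ for large $s$. Thus $x=sJc+u$ and $\bar x=sJc$ solve the same problem, with slacks $0$ and $\beta c$. Cross commutativity gives $u\in\operatorname{span}\{c,Jc\}$. Such vectors $u$ form an open subset of $U$, so $U\subset\operatorname{span}\{c,Jc\}$. As $M$ is singular and $c\in\operatorname{range}(M)$, we have $\dim U\ge2$, and equality holds.

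"⇐" Under the first alternative, any two solutions satisfy (9), and they cross commute as in Theorem 3.5(a). Now assume (i) and (ii), and let $x,\bar x$ be solutions. By symmetry it suffices to prove $[x,\bar y]=0$. By (E1), we may assume $x^T\bar y>0$. Put $u=x-\bar x$ and $v=y-\bar y=Mu$. Then $u^Tv<0$.

**Case 1.** $\bar x\ne0$ and $y\ne0$. Here $y=sJx$ and $\bar y=\bar sJ\bar x$ with $s,\bar s>0$. Lemma 4.1(a) gives $Q_au=-v$, contrary to (i).

**Case 2.** $\bar x=0$ or $y=0$. If $y\ne0$, then $u=x\in\operatorname{bd}\mathcal K^n$. If $\bar x\ne0$, then $-v=\bar y\in\operatorname{bd}\mathcal K^n$. If both vanish, then $u,-v\in\mathcal K^n$, and they are not both interior points by (E6) and (i). In all cases $\Delta(u)\Delta(v)=0$. Since $u^Tv<0$, Lemma 4.1(b) and (i) imply

$$\Delta(u')\Delta(Mu')\le0\quad\text{for all }u'\text{ near }u. \tag{11}$$

Suppose $\Delta(u)=0$. Then $\Delta$ takes both signs near $u$, so (11) forces $\Delta(v)=0$. For a suitable sign $\sigma$, the vectors $p=\sigma u$ and $\bar p=-\sigma Jv$ satisfy the assumptions of Lemma 4.1(a). This again gives $Q_au=-v$, a contradiction.

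Hence $\Delta(u)\ne0=\Delta(v)$. By (11), the quadratic form $\Delta(M\,\cdot)$ has a local extremum at $u$, so it is semidefinite. Thus $\Delta$ is semidefinite on $\operatorname{range}(M)$ and vanishes at $v$. It follows that $\operatorname{range}(M)\perp Jv$. Therefore $\operatorname{range}(M)\cap\mathcal K^n=\mathbb R_+c$, where $c=\pm v\in\operatorname{bd}\mathcal K^n$.

By (ii), both $u$ and $v$ lie in the $J$-invariant plane $U=\operatorname{span}\{c,Jc\}$. If $\bar x=0$, then $x=u$, $y\in\mathbb RJx$ and $\bar y=y-v$ all lie in $U$. If $y=0$, then $\bar y=-v$, $\bar x\in\mathbb RJ\bar y$ and $x=u+\bar x$ all lie in $U$. In either case $x$ commutes with $\bar y$. □

**Corollary 4.1.** *Let $n\ge3$, and let $M$ be nonsingular and not of the form $\alpha I+ed^T$. Then $M$ is cross commutative if and only if $\mathrm{SOL}(M,q)$ is convex for every $q$.*

**Proof.** A solution set is convex exactly when $x^T\bar y=0$ for all its pairs of points. This implies cross commutativity by (E1). Conversely, cross commutativity gives (i). The preceding proof shows that, under (i), $x^T\bar y>0$ forces $M$ to be singular. □

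**Example 4.1.** Nonsingularity cannot be dropped from Corollary 4.1. Let

$$M=\begin{bmatrix}-1&1&0\\-1&1&0\\0&0&2\end{bmatrix},\qquad c=(1,1,0)^T.$$

For $a=(a_1,a_2,a_3)^T$ with $s=\Delta(a)>0$, the matrix determinant lemma gives

$$\det(M+Q_a)=(s+2)(s^2+2a_3^2)>0.$$

Also $\operatorname{range}(M)\cap\mathcal K^3=\mathbb R_+c$ and $U=\operatorname{span}\{c,Jc\}$. Hence $M$ is cross commutative. For $q=c$, the vectors $0$ and $c+\frac12Jc$ are solutions, but their midpoint is not.

**Example 4.2.** Condition (ii) does not follow from (i). With the same $c$, let $M=c(Jc)^T$. Then

$$\det(M+Q_a)=\det Q_a\cdot\big(1+(Jc)^TQ_a^{-1}c\big)>0$$

for all $a\in\operatorname{int}\mathcal K^3$. However, $U=\mathbb R^3$ and $u^TMu=u_1^2-u_2^2$ is indefinite. So $M$ is not cross commutative.

## 5. Application

We turn to the absolute value equation associated with $\mathcal K^n$,

$$Ax-|x|=b. \tag{12}$$

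In [11, Theorem 4.2], its unique solvability is described by a P-type condition together with a condition on the Jordan frames of solutions. The following trichotomy shows that, under nondegeneracy, the frame condition alone decides the matter, apart from one explicit family.

**Theorem 5.1.** *Let $n\ge3$. Suppose that $x=0$ is the only vector such that $x$ and $Ax$ commute and $|Ax|=|x|$. Then exactly one of the following holds.*

(a) *Equation (12) has a unique solution for every $b$.*

(b) *$A=\beta I+eh^T$ with $|\beta|>1>|\beta+h^Te|$. In this case (12) has at most two solutions for every $b$.*

(c) *For some $b$, there are solutions $x=(x_1,x_2)$ and $\bar x=(\bar x_1,\bar x_2)$ with $x_2,\bar x_2$ linearly independent.*

**Proof.** The hypothesis implies that $A-I$ and $A+I$ are nonsingular. Following [11, Theorem 4.1], put

$$M=(A+I)(A-I)^{-1},\qquad q=2(A-I)^{-1}b,\qquad z=(A-I)x-b.$$

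Then $w=Mz+q$ satisfies $w-z=2x$ and $w+z=2(Ax-b)$. By (E1), $x$ solves (12) if and only if $z\in\mathrm{SOL}(M,q)$, and in that case $z=2x^-$ and $w=2x^+$. Thus (a) is the GUS property of $M$.

For $u=(A-I)x$, we have $[u,Mu]=2[Ax,x]$ and $u\circ Mu=(Ax)^2-x^2$. So the hypothesis says that $M$ is nondegenerate.

The matrices $\beta I+eh^T$ form an algebra containing $I$, and $A=I+2(M-I)^{-1}$. Hence $A$ belongs to this algebra exactly when $M$ does. Writing $M=\alpha I+ed^T$ in that case, we find

$$\alpha=\frac{\beta+1}{\beta-1},\qquad\alpha+d^Te=\frac{\beta+h^Te+1}{\beta+h^Te-1}.$$

Therefore the condition on $A$ in (b) is equivalent to (10).

Finally, (c) fails exactly when any two solutions of (12) share a frame. By Theorem 3.3, this is equivalent to cross commutativity of $M$. The result now follows from Theorem 3.4. □
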